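# When Unverified Offline Data Help Online Learning: The Price of Protection in Finite-Cell Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule built from biased historical data may be nearly optimal or badly wrong, and the learner seldom knows which. We determine the additive cost of protecting such a rule in a Bernoulli contextual bandit with i.i.d. uniform contexts on $M$ cells, $K$ actions and a known horizon $T\ge MK$. Given any learner $\mathcal A$ whose past policies can be queried, and any $R\ge\sqrt{MKT}$, a randomized guard has expected regret at most
$$\bigl(1+C\sqrt{MKT}/R\bigr)\min\{\mathrm{Reg}(\mathcal A),4R\}+CKT/R$$
on every instance, where $C$ is universal. The additive term contains neither $M$ nor a logarithm. For $R$ below a small constant times $T$, it is optimal up to a constant, and guards that treat cells separately must pay $M$ times more. Consequently, for fixed $K$, a balanced source sample of size $N$ with *unknown* relative bias $\beta$ can improve the order of regret without worsening the worst-case order if and only if $N/T\to\infty$, $\beta\sqrt{T/M}\to0$ and $M\to\infty$. With logarithmic losses, the guard extends to arbitrary i.i.d. contexts. For fixed $K$ and action contrasts in a known Hölder ball, it gives any learner the minimax exponent at a multiplicative cost $1+o(1)$ and an additive cost $o(\sqrt T)$.

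## 1 Introduction

Guarantees for transfer from biased data usually require a valid bound on the bias (Cheung & Lyu, 2024). Anonymous (2027) shows that only the bias of *action contrasts* needs to be bounded. That paper also proves that a bound small enough to improve the order of regret cannot be honestly learned within the horizon. This leaves open the case in which no bound is available. A retailer may hold last year's best message for each of many customer segments. Following that table is dangerous if preferences have moved, yet checking every segment costs as much as starting afresh. How much must be spent on checking a rule that turns out to be right?

For one context, the answer is known: the regret with correct advice times the worst-case regret is at least of order $KT$ (Lattimore, 2015). Advice therefore cannot improve the order of a minimax learner. Cheung & Lyu (2024) prove a related impossibility for offline data. With $M$ contexts, the guarantees for predicted action values (Golowich & Moitra, 2022) and for nested policy classes (Marinov & Zimmert, 2021) give a product of order $MKT$, which again allows no gain at the minimax rate. The closest positive result is that of Cutkosky et al. (2022), who use the curvature of the unit ball to exploit a fixed hint in linear bandits.

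**Table 1:** Regret with correct advice times worst-case regret, specialized to $M$ cells.

| Method | Advice | Product |
|---|---|---|
| Lattimore (2015), run in each cell | one action per cell | $O(MKT)$ |
| Golowich & Moitra (2022) | action values | $\tilde O(MKT)$ |
| Marinov & Zimmert (2021) | one policy | $\tilde O(MKT)$ |
| This paper | any adaptive learner | $\Theta(KT)$ |

We show that the factor $M$ can be removed, although the cells share no parameters. There are three contributions.

**An optimal guard for arbitrary proposals.** A proposal with large regret must err either in many cells or by a wide margin. Rare audits at random cells and random accuracies detect both cases (Section 3). At the minimax budget, their additive cost is $O(\sqrt{KT/M})$, the regret of learning a single cell (Theorem 1).

**A characterization of transfer with unknown bias.** For fixed $K$, we determine up to constants every achievable dependence of regret on the unknown relative bias. This gives a necessary and sufficient condition for an order gain without a certificate (Corollaries 1 and 2).

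**Protection beyond finite cells.** The same scheduling works for unknown context distributions and local policy classes, with logarithmic losses. It makes any learner, for example a parametric one, nearly minimax over a Hölder class (Section 5).

Several ingredients have earlier sources. Randomly scheduled checks at many accuracies come from nonstationary bandits (Auer et al., 2019; Wei & Luo, 2021). Krishnamurthy et al. (2021) use a test to trigger a fallback under misspecification. That evaluation can be cheaper than learning is known from active testing and value estimation (Blum & Hu, 2018; Kong et al., 2020). Our comparisons use action centering (Greenewald et al., 2017) and a boundary in the style of MOSS (Audibert & Bubeck, 2009). Our confirmation step counts rare exceedances, as higher criticism does (Donoho & Jin, 2004).

## 2 The Unverified-Source Model

We use the model of Anonymous (2027), without its supplied bias bound. Contexts are i.i.d. and uniform on $M$ cells. There are $K\ge2$ actions, and the horizon $T\ge MK$ is known. Action $a$ in cell $x$ gives a Bernoulli reward with mean $\mu_{x,a}$. An independent source sample has $N/(MK)$ Bernoulli observations with mean $\nu_{x,a}$ for each pair. Expected target regret over $T$ rounds is denoted by $\mathrm{Reg}$.

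The relative bias of an instance is
$$\max_{x,a,a'}\bigl[(\nu_{x,a}-\mu_{x,a})-(\nu_{x,a'}-\mu_{x,a'})\bigr]\in[0,2].$$
A learner's *profile* $r(\beta)$ is its supremum regret over instances with relative bias at most $\beta$. Thus $r(2)$ is its worst-case regret.

Put $\sigma=\sqrt{MK/N}$, with $\sigma=\infty$ if $N=0$. Corollaries 1 and 2 use two results of Anonymous (2027, Theorem 1 and Appendix B). Every learner, even one given $\beta$, satisfies
$$r(\beta)\ge \tfrac1{80\sqrt2}\min\{\sqrt{MKT},\,T(\beta+\sigma)\}.\tag{1}$$
The *source-greedy* policy, which maximizes the source empirical mean in each cell, satisfies
$$r(\beta)\le T\bigl(\beta+\sigma\sqrt{2\ln(2K)}\bigr).\tag{2}$$

**Proposals.** A policy $\pi$ maps contexts to distributions over actions. Let $\mu_x(\pi)$ be its mean reward in cell $x$, and define
$$\gamma_x(\pi)=\max_a\mu_{x,a}-\mu_x(\pi),\qquad g(\pi)=\frac1M\sum_x\gamma_x(\pi).$$
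A *proposal* $\mathcal A$ is any learner. Before its $i$th context, its state determines a policy $\pi_i$, which the guard may store and query. Write $\bar\pi_i=\frac1i\sum_{j\le i}\pi_j$, and let $\mathrm{Reg}(\mathcal A)$ be the regret of $\mathcal A$ run alone on the same instance.

Throughout, $c,C,c_0,c_1$ and the constants in $\lesssim$ are universal unless stated otherwise. We write $v_\pm=\max\{\pm v,0\}$.

## 3 Protecting a Proposal by Sparse Audits

Fix a budget $R=\lambda\sqrt{MKT}$ with $\lambda\ge1$.

**Duels.** A duel compares an action $a$ with a baseline policy $\pi$ during one visit to cell $x$. Draw a fair sign $\eta$, play $a$ if $\eta=1$ and $\pi$ otherwise, and record $\eta(2Y-1)$, where $Y$ is the reward. This outcome lies in $\{-1,1\}$ and has mean
$$v=\mu_{x,a}-\mu_x(\pi),$$
so its law depends only on the contrast. The expected regret of the duel is $\gamma_x(\pi)-v/2$. We call the two terms its *baseline cost* and its *excess cost*.

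**Races.** A race at scale $\theta\in(0,1]$ duels the actions against one baseline, one action after another. Let $S_j$ be the sum of the current action's first $j$ outcomes. The action is dropped, and the next begins, at the first $j\in\{1,2,4,\dots\}$ with
$$S_j<j\theta-\sqrt{2j\ell_j},\qquad \ell_j=3+|\ln(j\theta^2)|.$$
The race *survives* $n$ duels if some action has not been dropped by then.

**Sprints.** Given $\theta\in(0,1]$ and $z\ge1$, put
$$L=\ln(64Kz^2),\qquad y=\lceil3(L+2)/\theta\rceil,\qquad h=\lceil4/\theta\rceil.$$
A sprint repeatedly duels one action and *succeeds* when the sum of outcomes reaches $y$. It stops without success when the sum reaches $-h$, when more than $4/\theta^2$ outcomes are negative, or when visits run out. Let $p_k(v)$ be its success probability when the contrast is $v$ and the number of visits is Poisson with mean $2^{-k}/\theta^2$. The guard can compute $p_k(0)$.

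**The guard.** A *proposal round* executes the next policy of $\mathcal A$ and returns the feedback to it. After the $i$th proposal round, the guard proceeds as follows.

1. Draw $\theta$ uniformly from $[0,R]$ and set $z=\theta T/R$. If $\theta\le1$ and $z\ge\sqrt{T/i}$, pause $\mathcal A$ and begin an audit. Otherwise go to the next proposal round.

2. Set $b=c_1\lambda K\sqrt z$, where $c_1\ge1$ is fixed in Appendix A. In a uniformly random cell, run a race against $\pi_i$ for at most $n=\lceil2048b/\theta^2\rceil$ duels. Meanwhile play $\bar\pi_i$ in the other cells. If the race does not survive, resume $\mathcal A$.

3. Set $b_k=2^kb$. For $k=1,2,\dots$, as long as $e^{3b_k}\le M$, run *stage $k$*:
   - The stage lasts a Poisson number of rounds with mean $M2^{-k}/\theta^2$.
   - Each cell independently draws a uniform index $j\le i$ and a uniform action $a$.
   - With probability $s_k/M$, where $s_k=b_k/p_k(0)$, the cell runs a sprint of $a$ against $\pi_j$. On all its other visits it plays $\pi_j$.
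   - The stage *passes* if at least $32b_k$ sprints succeed. Otherwise the audit ends and $\mathcal A$ resumes.

4. If the race survives and every stage passes, *switch* permanently to a fresh copy of Tsallis-INF in each cell.

Tsallis-INF has regret at most $4\sqrt{Kt}+1$ after any number $t$ of rounds (Zimmert & Seldin, 2021). A switch therefore costs at most $5\sqrt{MKT}$.

The uniform draw of $\theta$ makes the chance of finding an error proportional to its size. Pausing prevents an adaptive proposal from deteriorating during an audit. The stages are needed because, at the minimax budget, one cell may supply only a constant amount of evidence, whereas a false switch must have probability $O(1/M)$. Each stage recruits more cells for half as long, so the durations are summable.

## 4 When Unverified Information Improves Learning

**Theorem 1 (Protection of an arbitrary learner).** *In the model of Section 2, for every proposal $\mathcal A$, every $R\ge\sqrt{MKT}$ and every instance, the guard satisfies*
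$$\mathrm{Reg}\le\Bigl(1+\frac{C\sqrt{MKT}}R\Bigr)\min\{\mathrm{Reg}(\mathcal A),\,4R\}+\frac{CKT}R.\tag{3}$$

The proof is in Appendices A and B. It uses no property of the source design, so the proposal may rely on unbalanced data, sharing across cells or a prior. Whatever regret it attains when its assumptions hold is preserved up to the two overheads in (3). When those assumptions fail, regret is still $O(R)$.

For the converse, let $I_\Delta$ be the instance in which source and target agree, action 1 has mean $\frac12+\Delta$ in every cell, and all other means are $\frac12$. Call a learner *cellwise* if its decisions in each cell depend only on the source sample, the contexts, its random seed and that cell's target feedback.

**Theorem 2 (Lower bounds).** *Suppose a learner has regret at most $B$ on every $I_\Delta$ with $0<\Delta\le1/8$. Then, for all $\beta\in[0,2]$,*
$$r(\beta)\ge c\min\{T\beta,\ KT/B\}.$$
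*If the learner is cellwise, then $r(\beta)\ge c\min\{T\beta,\ MKT/B\}$.*

The proposal that always plays action 1 has zero regret on $I_\Delta$. Hence any guard with worst-case regret $W\le cT$ must add at least $cKT/W$ to it on some instance, and a cellwise guard must add at least $cMKT/W$. The guard of Anonymous (2027) is cellwise. The first bound is essentially the one-context argument of Lattimore (2015); Theorem 1 shows that it remains attainable for every $M$.

**Corollary 1 (All achievable profiles).** *For $R\ge\sqrt{MKT}$, let*
$$\Psi_R(\beta)=\frac{KT}R+\min\{R,\ T(\beta+\sigma)\}.$$
*The guarded source-greedy policy has $r(\beta)\le C\sqrt{\ln(2K)}\,\Psi_R(\beta)$ for all $\beta\in[0,2]$ simultaneously. Conversely, for every learner there is an $R\ge\sqrt{MKT}$ such that $r(\beta)\ge c\Psi_R(\beta)$ for all $\beta\in[0,2]$.*

The factor $\sqrt{\ln(2K)}$ comes from (2) and is needed only on $\sigma$.

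**Corollary 2 (Order improvement without a certificate).** *Fix $K$, and let $M,N,\beta$ depend on $T$, with $T\ge MK$. There are learners with $r(2)=O(\sqrt{MT})$ and $r(\beta)=o(\sqrt{MT})$ if and only if*
$$\boxed{M\to\infty,\qquad N/T\to\infty,\qquad \beta\sqrt{T/M}\to0.}$$
*These learners need no knowledge of $\beta$.*

Theorem 2 and both corollaries are proved in Appendix C.

**A concrete separation.** Take $K=2$, $M\asymp\sqrt T$ and $N\asymp T^2$. One learner has regret $O(T^{1/4})$ whenever the relative bias is at most $T^{-3/4}$, and the minimax regret $O(T^{3/4})$ on all instances. A cellwise learner with the same worst-case order has regret $\Omega(T^{3/4})$ on some instance with no bias at all.

**Comparison with certified transfer.** By (1), the last two conditions of Corollary 2 are necessary even when $\beta$ is supplied. For bounded $M$, the corollary confirms the conclusion of Anonymous (2027) that an order gain needs outside information. If $M$ grows, however slowly, that information is unnecessary. This is consistent with the honesty barrier, because the guard never produces a bound on $\beta$.

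## 5 Protection Beyond Finite Cells

Now let contexts be i.i.d. from an unknown distribution on any measurable space, with rewards in $[0,1]$ and mean reward $\mu(x,a)$. Regret is measured against the best action at each context.

Fix a partition into $M$ cells, with unknown probabilities $P_1,\dots,P_M$. In cell $u$, fix a class $\Pi_u$ of at most $J$ policies. Let $\gamma_u(\pi)$ be the expected one-round regret of $\pi$ given that the context lies in cell $u$, and put
$$e_u=\min_{\pi\in\Pi_u}\gamma_u(\pi),\qquad A=T\sum_uP_ue_u,\qquad D=K\ln(J+1)+\ln(eT).$$
Thus $A$ is the total approximation error of the local classes.

**Theorem 3 (Local policy classes).** *For every proposal $\mathcal A$ and every $R\ge\sqrt{MDT}$, a guard that knows neither the $P_u$ nor $A$ satisfies*
$$\mathrm{Reg}\le\Bigl(1+C\,\frac{\sqrt{MDT}+A}R\Bigr)\min\{\mathrm{Reg}(\mathcal A),\,C(R+A)\}+\frac{CDT\ln(eT)}R.$$

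Say that a function on $[0,1]^d$ lies in the Hölder ball $\mathcal H(\alpha,H)$ if its partial derivatives of order less than $\alpha$ are bounded by $H$, and the corresponding Taylor polynomial at any $x'$ approximates it at $x$ within $H\|x-x'\|_\infty^\alpha$.

**Corollary 3 (Nonparametric protection).** *Fix known $K,d,\alpha,H$. Every proposal $\mathcal A$ has a guard such that, for every context distribution on $[0,1]^d$ and every $\mu$ whose contrasts $\mu(\cdot,a)-\mu(\cdot,1)$ lie in $\mathcal H(\alpha,H)$,*
$$\mathrm{Reg}\le(1+o(1))\min\Bigl\{\mathrm{Reg}(\mathcal A),\ C'T^{\frac{\alpha+d}{2\alpha+d}}\ln T\Bigr\}+C'T^{\frac\alpha{2\alpha+d}}\ln T$$
*as $T\to\infty$. Here $C'$ and the $o(1)$ term depend only on $K,d,\alpha,H$.*

The exponent $(\alpha+d)/(2\alpha+d)$ is the minimax exponent (see Hu et al., 2022). Given that worst-case exponent, the additive exponent is also optimal, since the proof of the first bound in Theorem 2 uses only constant reward functions. The additive term is $o(\sqrt T)$ for every $\alpha$ and $d$. A $\sqrt T$ guarantee for a parametric submodel of the Hölder class is therefore preserved together with its leading constant.

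## 6 Discussion and Conclusion

Learning $M$ unrelated bandit problems costs $M$ times as much as learning one. At the minimax budget, the additive cost of checking a proposed solution to all of them is that of learning one. This difference lets biased offline data help without a bias certificate.

The results concern expected regret with i.i.d. contexts and a known horizon. The guard stores past policies, and its constants are large. The bound without logarithms is proved only for equally likely cells. We have shown that the additive term in (3) is optimal, but not that the multiplicative factor is. Finally, the audits rely on comparators that can be chosen separately in each cell. For general policy classes, Marinov & Zimmert (2021) show that proper learners must pay for the size of the class.

## References

Anonymous. When biased offline data help online learning: The role of action contrasts. Submitted to ICLR, 2027.

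J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

A. Blum and L. Hu. Active tolerant testing. *COLT*, 2018.

W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.

A. Cutkosky, C. Dann, A. Das, and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

N. Golowich and A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.

K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.

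Y. Hu, N. Kallus, and X. Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 2022.

W. Kong, E. Brunskill, and G. Valiant. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

S. K. Krishnamurthy, V. Hadad, and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

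## A The Two Local Tests

### A.1 Races

Fix a cell and a baseline. Let $v_a$ be the contrast of action $a$, so the baseline's gap is $\gamma=\max_av_a$. Give each action an independent infinite stream of duel outcomes. Let $\tau_a\le\infty$ be the number of outcomes after which it is dropped, and put $\tau=\sum_a\tau_a$. The race survives $n$ duels exactly when $\tau>n$.

**Lemma 1.**

1. *If $\gamma\ge\theta$, then $\Pr(\tau=\infty)\ge3/4$.*
2. *If $\gamma\le\theta/2$, then $\Pr(\tau>n)\le\exp(8K-n\theta^2/128)$.*
3. *For all contrasts, $\int_0^1\sum_{a:v_a<0}|v_a|\,\mathbb E\tau_a\,d\theta\le280K$.*

*Proof.* If $v_a\ge\theta$, Hoeffding's inequality bounds the probability of dropping $a$ by
$$\sum_{j=1,2,4,\dots}e^{-\ell_j}=e^{-3}\sum_{j=1,2,4,\dots}\min\{j\theta^2,(j\theta^2)^{-1}\}\le4e^{-3}<\tfrac14.$$
This proves part 1.

Suppose $v_a\le\theta/2$. Put $w=\theta-v_a\in[\theta/2,2]$ and $\rho=|\ln(w/\theta)|$. If $jw^2\ge100+32\rho$, then
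$$8\ell_j\le24+8\ln(jw^2)+16\rho\le jw^2.$$
Passing such a checkpoint requires $S_j-jv_a\ge jw/2$, which has probability at most $e^{-jw^2/8}$. Choosing a checkpoint in $(t/2,t]$ gives
$$\Pr(\tau_a>t)\le e^{-tw^2/16}\qquad\text{for }t\ge(200+64\rho)/w^2.\tag{4}$$

Since $w\ge\theta/2$, we have $(200+64\rho)\theta^2/w^2\le1000$. Thus $\Pr(\theta^2\tau_a>t)\le e^{-t/64}$ for $t\ge1000$, and
$$\mathbb Ee^{\theta^2\tau_a/128}\le e^{1000/128}+1\le e^8.$$
Independence and Markov's inequality give part 2.

For $v_a<0$, (4) gives $\mathbb E\tau_a\le(216+64\rho)/w^2$. Substituting $\theta=|v_a|t$,
$$\int_0^1|v_a|\,\mathbb E\tau_a\,d\theta\le\int_0^\infty\frac{216+64\ln(1+1/t)}{(1+t)^2}\,dt=280.\qquad\square$$

### A.2 Sprints

**Lemma 2.** *For every $k\ge1$:*

1. *$p_k(v)\le e\,p_k(0)+y\,v_+$ for all $v\in[-1,1]$.*
2. *$p_k(v)\ge64Kz^2\,p_k(0)$ for $v\ge\theta$.*
3. *$p_k(0)\ge\exp(-c_0L^22^k)$.*
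4. *The expected excess cost of a sprint is at most $h$.*

*Proof.* Changing a negative outcome to a positive one preserves success, so $p_k$ is nondecreasing. A successful path has $j\le4/\theta^2$ negative outcomes and $j+y$ positive ones. Its probability under $v$ is $(1+v)^y(1-v^2)^j$ times its probability under $0$.

It follows that $p_k(v)\le e\,p_k(0)$ for $v\le1/y$. For $v>1/y$ we have $p_k(v)\le1\le yv$. This proves part 1. For $v\ge\theta$,
$$p_k(v)\ge p_k(\theta/2)\ge(1+\theta/2)^y(1-\theta^2/4)^{4/\theta^2}p_k(0)\ge e^{\theta y/3-2}p_k(0)\ge e^Lp_k(0),$$
which is part 2.

For part 3, put $m=2^{-k}/\theta^2$. When $v=0$, the positive and negative outcomes can be represented as independent Poisson processes on $[0,1]$, each of rate $m/2$. Call this law $P$. Let $Q$ add an independent process of positive outcomes with rate $\kappa=2(y+h)\ge48$. Then
$$\mathrm{KL}(Q,P)=(m/2+\kappa)\ln(1+2\kappa/m)-\kappa\le2\kappa^2/m.$$
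Under $Q$, the sprint succeeds unless one of three events occurs:

- The original walk leaves $(-h,h)$. By Kolmogorov's inequality, this has probability at most $m/h^2\le1/32$.
- There are more than $4/\theta^2$ negative outcomes. By Markov's inequality, this has probability at most $1/16$.
- Fewer than $y+h$ outcomes are added. By Chebyshev's inequality, this has probability at most $4/\kappa\le1/12$.

Hence $Q(\text{success})\ge1/2$. Data processing gives $\frac12\ln(1/p_k(0))-\ln2\le2\kappa^2/m$. Since $\kappa\lesssim L/\theta$, part 3 follows.

Finally, the stopped sum is at least $-h$. By Wald's identity, $-v\,\mathbb E[\text{number of duels}]\le h$, which gives part 4. $\square$

Since $L^2\lesssim K\sqrt z$, we can fix a universal $c_1\ge1$ such that $b\ge c_0L^2$ in every audit. Then
$$p_k(0)\ge e^{-b_k},\qquad s_k\le e^{2b_k},\qquad h\lesssim T/R,\qquad y\lesssim bT/R.\tag{5}$$
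The last two bounds use $z\ge1$. In particular, $s_k\le M$ in every stage that is run, so the selection probabilities are valid.

## B Proof of Theorem 1

Let $G_i=\sum_{j\le i}g(\pi_j)$, and let $G$ be this sum over all proposal rounds that are executed. Write $\bar g=G_i/i=g(\bar\pi_i)$ when $i$ is clear. If the horizon interrupts an audit, we let that audit finish for the analysis. This can only increase regret.

Whether a round is a proposal round is decided before its context is drawn. The observations received by $\mathcal A$ can therefore be coupled with an initial segment of a run of $\mathcal A$ alone. Hence
$$\mathbb EG\le\mathrm{Reg}(\mathcal A).\tag{6}$$

### B.1 One stage

Condition on the history before stage $k$ of the audit that follows proposal round $i$. Because the stage length is Poisson, the cells have independent Poisson visit counts. The number of successes is thus a sum of independent indicators. Its mean is $s_k\,\mathbb Ep_k(V)$, where $V=\mu_{x,a}-\mu_x(\pi_j)$ for uniform $x$, $a$ and $j\le i$.

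If $\Pr(V\ge\theta)\ge1/(Kz^2)$, Lemma 2(2) makes the mean at least $64b_k$. If $y\bar g\le e^{-b_k}$, then Lemma 2(1), the bound $\mathbb EV_+\le\bar g$ and (5) make it at most $4b_k$. Chernoff's bounds give
$$\Pr(V\ge\theta)\ge\frac1{Kz^2}\ \Longrightarrow\ \Pr(\text{stage }k\text{ fails})\le e^{-8b_k},\tag{7}$$
$$y\bar g\le e^{-b_k}\ \Longrightarrow\ \Pr(\text{stage }k\text{ passes})\le e^{-8b_k}.\tag{8}$$

### B.2 A poor proposal is stopped

Let $f_i(\theta)$ be the fraction of cells with $\gamma_x(\pi_i)\ge\theta$, so that $g(\pi_i)=\int_0^1f_i(\theta)\,d\theta$. With $z=\theta T/R$, call $(i,\theta)$ *ripe* if
$$\sum_{j\le i}f_j(\theta)\ge T/z^2.$$
For fixed $\theta$, the sum of $f_i(\theta)$ over unripe $i$ is at most $T\min\{1,z^{-2}\}$. On every history, unripe pairs therefore contribute at most
$$\int_0^\infty T\min\{1,z^{-2}\}\,d\theta=2R$$
to $G$.

Suppose $(i,\theta)$ is ripe and $\theta\le1$. Then $i\ge T/z^2$, so drawing $\theta$ starts an audit. By Lemma 1(1), the race survives with probability at least $\frac34f_i(\theta)$. Moreover, at least a fraction $z^{-2}$ of the pairs $(x,j)$ with $j\le i$ have $\gamma_x(\pi_j)\ge\theta$. So (7) applies, and all stages pass with conditional probability at least $1-\sum_{k\ge1}e^{-8b_k}\ge3/4$.

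The conditional probability of a switch after proposal round $i$ is thus at least
$$\frac1{2R}\int_0^1f_i(\theta)\,\mathbf 1\{(i,\theta)\text{ is ripe}\}\,d\theta.$$
There is at most one switch, so ripe pairs contribute at most $2R$ to $\mathbb EG$. We conclude that
$$\mathbb EG\le4R.\tag{9}$$

### B.3 The cost of auditing

Condition on the history through proposal round $i$. We bound three costs, integrating over $\theta$ with the measure $d\theta/R=dz/T$.

**Baseline costs.** The race takes at most $Mn$ rounds in expectation. Regret outside the raced cell is therefore at most $Mn\bar g$. The baseline cost inside it, averaged over the cell, is at most $n\,g(\pi_i)$. The stages have baseline cost at most $\sum_kM2^{-k}\theta^{-2}\bar g$, including the visits without a duel. The total is at most a constant times $b\theta^{-2}(M\bar g+g(\pi_i))$.

Since $R^2=\lambda^2MKT$,
$$\int_{\sqrt{T/i}}^\infty\frac b{\theta^2}\,\frac{dz}T=\frac{c_1}{\lambda M}\int_{\sqrt{T/i}}^\infty z^{-3/2}\,dz=\frac{2c_1}{\lambda M}\Bigl(\frac iT\Bigr)^{1/4}.$$
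The expected baseline cost is therefore
$$\lesssim\lambda^{-1}\bigl(G_i\,i^{-3/4}T^{-1/4}+g(\pi_i)\bigr).\tag{10}$$

**Excess cost of the race.** By Lemma 1(3), its expectation is at most $280K/R$.

**Excess cost of the stages, and the switch.** Fix $\theta$ and the raced cell $x$. Let $k^*\ge0$ be the number of indices $k\ge1$ with $e^{3b_k}\le M$. By Lemma 2(4) and (5), stage $k$ has expected excess cost at most $he^{2b_k}$ when it is run. From any stage onward, the remaining cost is at most
$$h\sum_{k=1}^{k^*}e^{2b_k}+5\sqrt{MKT}\lesssim MT/R+\sqrt{MKT}\lesssim\sqrt{MKT}.\tag{11}$$

The event $\gamma_x(\pi_i)>\theta/2$ has probability at most $2g(\pi_i)/R$. By (11), it contributes at most a constant times $g(\pi_i)/\lambda$.

Now suppose $\gamma_x(\pi_i)\le\theta/2$. Say that the audit *reaches* $k$ if the race survives and all stages before $k$ pass. Reaching $k^*+1$ means switching. Let $k_0$ be the least $k\in\{1,\dots,k^*\}$ with $y\bar g>e^{-b_k}$, or $k^*+1$ if there is none.

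By Lemma 1(2) and $b\ge K$, the race survives with probability at most $e^{-8b}=e^{-4b_1}$. Together with (8), this gives
$$\Pr(\text{reach }k)\le e^{-4b_k}\qquad(1\le k\le k_0).$$
The stages before $k_0$ therefore cost at most $h\sum_{k\ge1}e^{-2b_k}\lesssim he^{-2b}$.

If $k_0=k^*+1$, then $e^{-3b_{k_0}}<1/M$. Otherwise $e^{-b_{k_0}}<y\bar g$. In both cases,
$$\Pr(\text{reach }k_0)\le e^{-2b}\,(1/M+y\bar g).$$
Using (5), (11), the identity $\sqrt{MKT}/M=\lambda KT/R$ and $b\ge\max\{\lambda,\sqrt z\}$, the cost in this case is
$$\lesssim e^{-2b}\Bigl[h+\sqrt{MKT}\,\Bigl(\frac1M+y\bar g\Bigr)\Bigr]\lesssim be^{-2b}\Bigl(\frac{KT}R+\frac{T\bar g}\lambda\Bigr)\lesssim z^{-3}\Bigl(\frac{KT}R+\frac{T\bar g}\lambda\Bigr).$$
Since $\int_{\sqrt{T/i}}^\infty z^{-3}\,dz/T=i/(2T^2)$, its expectation is
$$\lesssim\frac KR+\frac{G_i}{\lambda T}.\tag{12}$$

**Summation.** Add these bounds over the executed proposal rounds. There are at most $T$ of them, $G_i\le G$, and $\sum_{i\le T}i^{-3/4}\le4T^{1/4}$. The proposal rounds themselves cost $\mathbb EG$, so
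$$\mathrm{Reg}\le(1+C/\lambda)\,\mathbb EG+CKT/R.$$
Combining this with (6) and (9) proves (3). $\square$

## C Lower Bounds and Achievable Profiles

**Proof of Theorem 2.** We may assume $\beta>0$. For $\Delta\le1/8$,
$$\mathrm{kl}(\tfrac12,\tfrac12+2\Delta)=-\tfrac12\ln(1-16\Delta^2)\le16\Delta^2.$$

Take $\Delta=\min\{\beta/16,\ K/(32B)\}$. Under $I_\Delta$, some action $a\ne1$ is played at most $2B/(K\Delta)$ times in expectation. Form an alternative by raising its target mean to $\frac12+2\Delta$ in every cell, leaving the source unchanged. The relative bias becomes $2\Delta\le\beta$.

Let $P_0$ and $P_1$ be the laws of the history under the two instances. The divergence decomposition gives $\mathrm{KL}(P_0,P_1)\le32\Delta B/K\le1$. By the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2), the action $A_t$ in each round satisfies
$$P_0(A_t\ne1)+P_1(A_t=1)\ge\tfrac12e^{-\mathrm{KL}(P_0,P_1)}\ge\tfrac1{2e}.\tag{13}$$
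Each event costs $\Delta$ in its own instance. Summing over $t$ gives $2r(\beta)\ge T\Delta/(2e)$.

For a cellwise learner, take $\Delta=\min\{\beta/16,\ MK/(64B)\}$. In each cell, raise the action other than 1 that has the fewest expected plays under $I_\Delta$. In at least half of the cells, that number is at most $4B/(MK\Delta)$. For such a cell $x$, the information available to decisions in $x$ has divergence at most $64\Delta B/(MK)\le1$. The current context is independent of the past, so the lower bound $1/(2e)$ in (13) holds conditionally on the context being $x$. Hence $2r(\beta)\ge T\Delta/(4e)$. $\square$

**Proof of Corollary 1.** The upper bound follows from (2) and (3). For the converse, note that $r(0)>0$ by (1), and set
$$R=\max\{\sqrt{MKT},\ KT/r(0)\}.$$
Then $KT/R\le r(0)\le r(\beta)$. If $R=\sqrt{MKT}$, (1) bounds the other term of $\Psi_R$.

Otherwise, Theorem 2 with $B=r(0)$ gives $r(\beta)\gtrsim\min\{R,T\beta\}$. By (1), either $r(0)\gtrsim T\sigma$ or $r(0)\gtrsim\sqrt{MKT}$. In the second case, $R=KT/r(0)\lesssim r(0)$. In both cases $r(\beta)\gtrsim\min\{R,T\sigma\}$, and adding the three bounds completes the proof. $\square$

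**Proof of Corollary 2.** With $R=\sqrt{MKT}$,
$$\frac{\Psi_R(\beta)}R=\frac1M+\min\Bigl\{1,\ \beta\sqrt{T/(MK)}+\sqrt{T/N}\Bigr\},$$
which gives sufficiency. The conditions on $N$ and $\beta$ are necessary by (1). Suppose $M$ is bounded along a subsequence. Then $r(0)=o(\sqrt T)$ along it, and Theorem 2 gives $r(2)/\sqrt T\to\infty$, a contradiction. $\square$

## D Local Policy Classes

We use EXP4 (Auer et al., 2002). With $J+1$ policies, $K$ actions and horizon $n$, its expected regret against the best policy is at most $\sqrt{2nK\ln(J+1)}$ (Lattimore & Szepesvári, 2020, Theorem 18.1). It mixes the policies with weights fixed before the context is seen. Under i.i.d. contexts, its *shortfall*, the sum over rounds of the best policy's value minus the mixture's value, therefore has nonnegative terms.

**The guard.** After proposal round $i$, let $u$ be the cell of that round's context, and draw $\theta$ uniformly from $[0,R]$. If $1/T\le\theta\le1$, pause $\mathcal A$ and set $n=\lceil512D/\theta^2\rceil$.

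On the next $2n$ visits to cell $u$, alternate between $\pi_i$ and a fresh copy of EXP4 on $\Pi_u\cup\{\pi_i\}$. Play $\bar\pi_i$ elsewhere. Abandon the audit if it is unfinished after $i$ rounds.

Switch if the audit finishes and EXP4 has earned at least $n\theta/2$ more than $\pi_i$. Otherwise resume $\mathcal A$. After a switch, run EXP4 on each cell's class with the doubling trick, at expected cost at most $A+C\sqrt{MDT}$.

**Proof of Theorem 3.** Put $g(\pi)=\sum_uP_u\gamma_u(\pi)$, and define $G_i$ and $G$ as in Appendix B. Then (6) still holds. Given the history before proposal round $i$, the audited cell has law $(P_u)$.

*One audit.* Consider the full comparison of $2n$ visits, ignoring abandonment. The expected shortfall of EXP4 is at most $\sqrt{2nD}\le n\theta/16$. So the shortfall is at most $n\theta/4$ with probability at least $3/4$. By the Azuma–Hoeffding inequality, the reward difference deviates from the sum of its conditional means by $n\theta/4$ or more, in a given direction, with probability at most $e^{-n\theta^2/16}\le1/(8T^2)$. If $\theta\ge46\sqrt{D/(iP_u)}$, then $iP_u\ge4n$, and the audit finishes with probability at least $7/8$. Consequently:

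- If $46\sqrt{D/(iP_u)}\le\theta\le\gamma_u(\pi_i)-e_u$, the guard switches with probability at least $1/2$.
- If $\theta\ge4\gamma_u(\pi_i)$, it switches with probability at most $T^{-2}$.

*Stopping a poor proposal.* By the first statement and the Cauchy–Schwarz inequality, the conditional probability of a switch after proposal round $i$ is at least
$$\frac1{2R}\Bigl(g(\pi_i)-\frac AT-46\sqrt{MD/i}\Bigr).$$
There is at most one switch, so $\mathbb EG\le2R+A+92\sqrt{MDT}\lesssim R+A$.

*The switch.* By the second statement, the probability of ever switching is at most $4\,\mathbb EG/R+1/(RT)$. A switch also costs at most $T$. Its expected cost is therefore at most
$$\frac{C(\sqrt{MDT}+A)}R\,\mathbb EG+\frac1R.$$

*The audits.* An audit of cell $u$ lasts at most $\min\{i,2n/P_u\}$ rounds in expectation, and
$$\frac1R\int_0^1\min\{i,2n/P_u\}\,d\theta\lesssim\frac{\sqrt{Di/P_u}}R.$$
Averaging over $u$, regret outside the audited cell is at most a constant times $(G_i/i)\sqrt{MDi}/R$. The expected number of visits inside the cell is $P_u$ times the expected duration. Charging $\gamma_u(\pi_i)$ for each visit costs at most a constant times $g(\pi_i)\sqrt{DT}/R$.

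The remaining cost inside the cell is at most the shortfall of EXP4, because $\pi_i$ is one of its policies. The expected shortfall is at most a constant times $D/\theta$, which integrates to $O(D\ln(eT)/R)$.

Summing over $i$, the audits cost at most
$$\frac{C\sqrt{MDT}}R\,\mathbb EG+\frac{CDT\ln(eT)}R.$$
Adding the proposal rounds and the switch, and applying the two bounds on $\mathbb EG$, proves the theorem. $\square$

**Proof of Corollary 3.** Constants here may depend on $K,d,\alpha,H$. Divide $[0,1]^d$ into $M=m^d$ equal cubes, with $m=\lceil T^{1/(2\alpha+d)}\rceil$. In each cube, take the policies that maximize over $K$ polynomials of degree less than $\alpha$, whose coefficients lie on a bounded grid of spacing $1/T$. Then $D\asymp\ln T$.

Rounded Taylor polynomials approximate every contrast within $O(m^{-\alpha}+1/T)$. Writing $\zeta=(\alpha+d)/(2\alpha+d)$, we obtain
$$A=O(T^\zeta),\qquad \sqrt{MDT}=O(T^\zeta\sqrt{\ln T}).$$
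For large $T$, apply Theorem 3 with $R=T^\zeta\ln T$. The multiplicative factor is $1+O((\ln T)^{-1/2})$, and the additive term is $O(T^{1-\zeta}\ln T)$. $\square$
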